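# Round Lower Bounds for Convex Distributed Learning: The Minimax Accuracy of Multi-Step Algorithms Beyond $\sqrt d$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed learning, $n$ nodes minimize a convex risk in dimension $d$ over $t$ communication rounds, each taking $l$ local stochastic gradient steps per round. For non-smooth risks, the known lower bounds for randomized algorithms match the upper bounds only up to about $\sqrt d$ sequential steps. We determine the minimax error, up to logarithmic factors, whenever the number of samples $N=ntl$ is at most $d$. For unbiased stochastic gradients with bounded second moment, it is
$$\frac1{\sqrt N}+\min\Big\{\frac1{\sqrt{tl}},\ \frac{\sqrt d}{t^{3/2}}\Big\}.$$
Thus no use of local steps improves on the better of one node working alone and minibatch ball acceleration. When $N>d$, a linear speedup on more than polylogarithmically many nodes requires $\tilde\Omega(d^{2/3})$ rounds. We also go beyond $\sqrt d$ rounds for bounded gradients, for algorithms that reuse data, and for locally private algorithms.

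## 1 Introduction

A network that holds $N$ samples would like to learn as accurately as one machine holding all of them, while communicating rarely. When the samples are sensitive, its messages must also be private.

A common way to save communication is to take several local steps between exchanges (McMahan et al., 2017). Huang and Gong (2020) use this idea in differentially private ADMM for convex Lipschitz objectives, and their error bound contains a term $1/\sqrt{tl}$ that improves with the number of local steps. This leaves a basic question. What is the best accuracy that any algorithm can obtain from $t$ rounds and $l$ local steps?

For smooth objectives in high dimension, Woodworth et al. (2021) answer this question. For non-smooth objectives the dimension matters, because randomized smoothing lets parallel queries replace sequential ones (Duchi et al., 2012). Bubeck et al. (2019) reach error $\alpha$ in $\tilde O(d^{1/3}\alpha^{-2/3})$ rounds, and Carmon et al. (2023) do so with $\tilde O(d^{1/3}\alpha^{-2/3}+\alpha^{-2})$ stochastic gradients. These methods improve on gradient descent only after about $\sqrt d$ rounds. The lower bound of Bubeck et al. (2019) stops at the same point, so it does not show that any of this improvement is optimal.

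In this paper, we construct convex problems that stay hard for up to $d^{2/3}$ rounds. Our contributions are as follows.

1. We prove a lower bound for all $n,t,l,d$ and all randomized algorithms, with no limit on messages or computation. It gives the minimax error whenever $N\le d$. For $N>d$ it gives a $d^{2/3}$ round lower bound for linear speedup.
2. We show that the $d^{2/3}$ barrier survives the reuse of data. For $l=1$ and $N\le d^{3/4}$, the minimax rate is unchanged if the stochastic gradients must be bounded.
3. We show that, with enough users and gradients of bounded second moment, a locally private algorithm needs $\tilde\Omega(d^{5/9})$ rounds to match the accuracy of sequential private SGD.

Section 2 states the problem. Section 3 constructs the hard instance and analyzes what its oracle reveals. Section 4 gives the main results and their limits. Sections 5 and 6 discuss related work and conclude. The Appendix proves the main theorems.

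## 2 Problem Statement

We first define the learning problem, then the algorithms, and finally the privacy constraint.

### 2.1 Problem Setting

Let $\|\cdot\|$ be the Euclidean norm and $\mathcal W$ the unit ball of $\mathbb R^d$.

**Definition 1 (Instance).** An instance consists of a convex function $F:\mathbb R^d\to\mathbb R$, a random record $z$, and an oracle $g$ such that, for every $w$,
$$\mathbb E\,g(w;z)\in\partial F(w),\qquad \mathbb E\|g(w;z)\|^2\le1 .$$
It is *bounded* if $\|g(w;z)\|\le1$ always. The *error* of an output $\hat w\in\mathcal W$ is $\mathbb E F(\hat w)-\min_{\mathcal W}F$.

This is the oracle model of Carmon et al. (2023). All nodes sample from the same distribution, so our lower bounds also apply when different distributions are allowed.

### 2.2 Multi-Step Distributed Algorithms

**Definition 2 ($(n,t,l)$-Algorithm).** In each of $t$ rounds, each of $n$ nodes makes $l$ successive queries. A query is a point $w\in\mathbb R^d$, and its answer is $g(w;z)$ for a fresh independent record $z$. A query may depend on shared randomness, on all answers from earlier rounds, and on the same node's earlier answers in the current round. The output may depend on all answers and the shared randomness.

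This covers every network topology. It includes local SGD and linearized ADMM driven by stochastic gradients. We write $N=ntl$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log(2dN)$, and also of $\log(2/\alpha)$ when an accuracy $\alpha$ appears.

**Theorem 1 (Known Rates).**

(a) Projected SGD has error $O(1/\sqrt m)$ after $m$ steps.

(b) Every algorithm that uses $N$ records has error $\Omega(1/\sqrt N)$ on some bounded instance whose oracle does not depend on $w$.

(c) If $F$ has a global minimizer in $\mathcal W$, a point with expected suboptimality $\alpha$ can be found with $\tilde O(d^{1/3}\alpha^{-2/3}+\alpha^{-2})$ queries, made in $\tilde O(d^{1/3}\alpha^{-2/3})$ non-adaptive batches.

Parts (a) and (b) are classical (Nemirovski and Yudin, 1983). Part (c) is due to Carmon et al. (2023).

### 2.3 Privacy Concern

A randomizer $\mathcal R$ is $\epsilon$-private if $\Pr[\mathcal R(x)\in S]\le e^\epsilon\Pr[\mathcal R(x')\in S]$ for all $x,x',S$.

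**Definition 3 (Locally Private Algorithm).** An $\epsilon$-locally private algorithm is an $(n,t,1)$-algorithm in which every answer is passed through an $\epsilon$-private randomizer and only the result is published. Queries, randomizers and the output depend only on shared randomness and on messages published in earlier rounds.

**Theorem 2 (Contraction; Duchi et al., 2018a).** If two input laws are within total variation distance $q$, their images under an $\epsilon$-private randomizer have KL divergence at most $4(e^\epsilon-1)^2q^2$. For $\epsilon\le1$ this is at most $12\epsilon^2q^2$.

## 3 A Hard Instance for Multi-Step Algorithms

### 3.1 Main Idea

We start from the function of Nemirovski (1994), a maximum of $K$ affine pieces with hidden orthonormal directions. These must be discovered in order, unless a query has a large component outside the known directions. Bubeck et al. (2019) block such queries with a convex *wall*. If the optimality gap is of order one, the wall needs slope $\lambda\approx K^{3/2}/\sqrt d$. Their wall reveals nothing about unknown directions, but this costs about $\lambda\sqrt{K/d}$ at the optimum, which forces $K\lesssim\sqrt d$.

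We group the directions into $T$ blocks and make the wall cheap along decreasing sequences within each block. The cost falls to about $\lambda\sqrt{T/d}$, which permits $K\approx d^{2/3}$. The gradient of this wall does depend on unknown directions. However, the cone of decreasing sequences is nearly orthogonal to a random vector, so the dependence has size only about $\lambda/\sqrt d$.

An unbiased oracle can hide so small a term by reporting it rarely, as in Arjevani et al. (2023). The difficulty is that the oracle has no memory, so it does not know which directions the algorithm has found. We resolve this with random marks on dyadic intervals and a telescoping estimator in the style of Rhee and Glynn (2015).

### 3.2 Our Construction

**Parameters.** Let $L=\lceil20\ln(2dN)\rceil$ and let $K$ be the power of two in $[32tL,64tL)$. Put
$$\eta=2\sqrt{L/d},\quad \kappa=4\eta\sqrt L,\quad s=\sqrt K,\quad \lambda=20Ks\eta,\quad T_*=\frac1{(10\lambda\kappa)^2}=\frac{d^2}{3200^2K^3L^3}.$$
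Throughout this section we assume $T_*\ge32$. This implies $K\le d/2$, $K\eta^2\le1/2$, $\eta\le1/8$ and $2K\le2^L$. Let $T$ be the largest power of two not exceeding $\min\{K,T_*\}$, and let $\tau=K/T$.

Let $v_1,\dots,v_K$ be a uniformly random orthonormal frame. Write $w[i]=\langle v_i,w\rangle$. Let $P_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_j$.

**Intervals.** An *interval* always means a dyadic set of indices $I=(a,b]\subseteq\{1,\dots,K\}$: its length is a power of two, is at most $\tau$, and divides $a$. There are fewer than $2K$ intervals. The $T$ intervals of length $\tau$ are the *blocks*. An interval *straddles* $j$ if $a<j<b$. At most $L$ intervals straddle any $j$, and none straddles a multiple of $\tau$.

The interval $I=(a,b]$ is *heavy* at $w$ if
$$\Big|\sum_{i\in I}w[i]\Big|>\eta\sqrt{|I|}\,\|P_aw\| .$$
The point $w$ is *$j$-typical* if no heavy interval is contained in $(j,K]$. Such a point is also $j'$-typical for every $j'\ge j$. Let $J=J(w)$ be the largest $i$ for which $\{i\}$ is heavy, with $J=0$ if there is none.

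**The objective.** The chain is
$$A(w)=\max_{1\le i\le K}A_i(w),\qquad A_i(w)=1-\frac i{2K}-s\,w[i].$$
We set $\nabla A=-sv_i$ for the least maximizing index $i$.

Let $C_j$ be the cone of vectors $u=\sum_{i\le j}u_iv_i$ whose coefficients are nonnegative and nonincreasing within each block. Write $u_I=\sum_{i\in I}u_iv_i$. Embed $\mathbb R^d$ in $\mathbb R^{d+1}$ and let $\bar w=(w,\frac1{10\lambda})$. The walls are
$$W_j(w)=\min_{u\in C_j}\big\{\|\bar w-u\|+\psi(u)\big\},\qquad \psi(u)=\kappa\sum_{\text{blocks }B}\|u_B\| .$$
They are convex and positive, and $W_0\ge\dots\ge W_K\ge\|P_Kw\|$.

For a minimizer $u$, put $R=\|\bar w-u\|$ and $y=(\bar w-u)/R$. Keeping $u$ fixed gives a smooth function that touches $W_j$ from above at $w$. Hence $W_j$ is differentiable, and $\nabla W_j$ consists of the first $d$ coordinates of $y$. Since $\psi$ is sublinear, first-order optimality gives
$$\langle y,u'\rangle\le\psi(u')\quad(u'\in C_j),\qquad \langle y,u\rangle=\psi(u),\qquad W_j=\langle y,\bar w\rangle. \tag{1}$$

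We join the chain and the wall by a smooth maximum. For $b>0$ let $\Phi(a,b)=b\,\varphi(a/b)$, where
$$\varphi(x)=\begin{cases}1,&x\le1/2,\\ 1+(x-1/2)^2/2,&1/2\le x\le3/2,\\ x,&x\ge3/2.\end{cases}$$
Then $\Phi$ is convex and $\Phi\ge\max\{a,b\}$. With $x=a/b$, its partial derivatives are $\Phi_a=\varphi'(x)$ and $\Phi_b=\varphi(x)-x\varphi'(x)$. Both lie in $[0,1]$ and are $\frac94$-Lipschitz in $\ln b$. Also, $\Phi_b$ is $\frac3{2b}$-Lipschitz in $a$. Our objective is the convex function
$$F(w)=\Phi\big(A(w),\lambda W_K(w)\big).$$

**The oracle.** Let $\tilde A=A(w-P_Jw)$. Once $J$ is given, this uses only $v_1,\dots,v_J$. Define
$$G_j=\Phi_a(A,\lambda W_j)\nabla A+\lambda\Phi_b(A,\lambda W_j)\nabla W_j,\qquad H_j=\lambda\Phi_b(\tilde A,\lambda W_j)\nabla W_j .$$
Thus $G_K\in\partial F(w)$.

A record $z$ consists of independent variables: a bit $\zeta$ with mean $1/l$, and uniform variables $U$ and $(U_I)_I$ on $[0,1]$. The oracle has a parameter $p\in(0,1]$.

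> **Algorithm 1: The oracle $g(w;z)$**
>
> 1. Set $J_{-1}=K$ and $J_L=J$.
> 2. For $0\le k<L$, let $J_k$ be the maximum of $J$ and the right ends of all heavy intervals $I$ with $U_I\le2^{-k}$.
> 3. Set $p_k=\min\{1,2^kl^{\zeta}p\}$ and $V_j=H_j+l\zeta\,(G_j-H_j)$.
> 4. Return
> $$g(w;z)=V_J+\sum_{k=0}^{L}\frac{\mathbf 1\{U\le p_k\}}{p_k}\big(V_{J_{k-1}}-V_{J_k}\big).$$

*Note 1.* The answer depends only on the query and the record, and not on the round or the history.

*Note 2.* The second moment is not yet at most one. We rescale $F$ and $g$ in the Appendix.

### 3.3 Leakage Analysis

**Lemma 3 (Typical Points).**

(a) Conditionally on $v_1,\dots,v_j$, a fixed $w$ fails to be $j$-typical with probability at most $2de^{-L}$.

(b) If no subinterval of $I=(a,b]$, including $I$ itself, is heavy, then $\langle u_I,w\rangle\le\kappa\|P_aw\|\|u_I\|$ for all $u\in C_K$.

(c) If $j\ge J$, then $|w[i]|\le\eta\|P_jw\|$ for $i>j$, and $\|P_jw\|\le2\|P_Kw\|$.

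*Proof.* (a) Let $I=(a,b]$ with $a\ge j$. Given $v_1,\dots,v_a$, the vector $|I|^{-1/2}\sum_{i\in I}v_i$ is uniform on the unit sphere of a space of dimension at least $d/2$. By the spherical cap bound (Ball, 1997), $I$ is heavy with probability at most $2e^{-d\eta^2/4}=2e^{-L}$. There are at most $d$ intervals.

(b) Number the indices of $I$ from $1$. The first $m$ of them split into intervals of distinct lengths, so their sum of $w[i]$ is at most $4\eta\sqrt m\,\|P_aw\|$. The coefficients $u_m$ are nonnegative and nonincreasing. Summation by parts therefore gives
$$\langle u_I,w\rangle\le4\eta\|P_aw\|\sum_mu_m(\sqrt m-\sqrt{m-1})\le4\eta\|P_aw\|\,\|u_I\|\sqrt{1+\ln\tau}.$$
Finally, $1+\ln\tau\le L$.

(c) The first claim holds because no singleton after $j$ is heavy. It gives $\|P_jw\|^2-\|P_Kw\|^2\le K\eta^2\|P_jw\|^2\le\frac12\|P_jw\|^2$. ∎

**Lemma 4 (Gap and Shielding).**

(a) If $J(w)<K$, then $F(w)-\min_{\mathcal W}F\ge1/4$.

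(b) If $J(w)\le j<K$, then replacing $A$ by $\max_{i\le j+1}A_i$ changes none of $G_0(w),\dots,G_K(w)$.

*Proof.* (a) The unit vector $w^*=K^{-1/2}\sum_iv_i$ lies in $C_K$ and has $A(w^*)<0$. Hence
$$F(w^*)=\lambda W_K(w^*)\le\tfrac1{10}+\lambda\kappa\sqrt T\le\tfrac15 .$$
Put $\theta=s\eta\|P_{K-1}w\|$. By Lemma 3(c), $F(w)\ge\max\{\frac12-\theta,\,10K\theta\}\ge\frac5{11}$.

(b) Put $\theta=s\eta\|P_jw\|$. If $4K\theta<1$, then $A_i<A_{j+1}$ for all $i>j+1$, and nothing changes. Otherwise, for all $i>j$ and all $j'$,
$$A_i\le1+\theta\le5K\theta=\tfrac\lambda4\|P_jw\|\le\tfrac\lambda2W_{j'} .$$
So if the least maximizing index exceeds $j+1$, then $\Phi_a=0$ and $\Phi_b=1$ both before and after the replacement. ∎

The next lemma is the main geometric estimate. It bounds the effect of the directions after $j$ on the wall.

**Lemma 5 (Sensitivity of the Wall).** Let $J\le j\le j'\le K$. Let $\nu$ be the number of heavy intervals with right end greater than $j$, and put $\mu=\kappa\sqrt{2L(\nu+1)}$. Then
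$$\|\nabla W_j-\nabla W_{j'}\|\le6\mu,\qquad 0\le\ln(W_j/W_{j'})\le\tfrac92\mu^2 .$$
If $\nu=0$ and $\tau$ divides $j$, these bounds hold with $\mu=0$.

*Proof.* Let $(u,R,y)$ and $(u',R',y')$ belong to $W_j$ and $W_{j'}$. We first show that
$$\langle y,u'\rangle\le\psi(u')+\mu\|P_ju'\|. \tag{2}$$

Call an interval *bad* if it straddles $j$ or contains a heavy interval with right end greater than $j$. No singleton is bad. There are at most $L(\nu+1)$ bad intervals, and there are none in the special case.

The maximal non-bad intervals that meet $(j,K]$ partition $(j,K]$. Each is a block or one half of a bad interval, and none has a heavy subinterval. We have $\langle y,v_i\rangle=w[i]/R$ for $i>j$, and $R\ge\|P_jw\|$. So Lemma 3(b) gives $\langle y,u'_I\rangle\le\kappa\|u'_I\|$ on every piece $I$.

The truncation $u'-P_ju'$ lies in $C_j$, so (1) applies to it. It is supported on blocks that are not pieces. Hence the truncation and the pieces that are blocks together contribute at most $\psi(u')$. The other pieces number at most $2L(\nu+1)$, and by Cauchy–Schwarz they contribute at most $\mu\|P_ju'\|$. This proves (2).

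Put $e=\|y-y'\|$. Since $P_ju=0$,
$$P_ju'=R'P_j(y-y')+(R-R')P_jy .$$
Applying $P_K$, which annihilates $u'$, gives $|R-R'|\,\|P_Ky\|\le R'e$. Since $P_jy=P_j\bar w/R$, Lemma 3(c) gives $\|P_jy\|\le2\|P_Ky\|$. Thus $\|P_ju'\|\le3R'e$.

Both $y$ and $y'$ are unit vectors, so $R'e^2/2=R'-\langle y,\bar w-u'\rangle$. By (1) and (2),
$$W_j-W_{j'}+\tfrac12R'e^2=\langle y,u'\rangle-\psi(u')\le3\mu R'e .$$
As $W_j\ge W_{j'}$, we obtain $e\le6\mu$. Also $W_j-W_{j'}\le R'(3\mu e-e^2/2)\le\frac92\mu^2W_{j'}$. ∎

**Lemma 6 (Validity of the Oracle).** For every frame and every $w$, we have $\mathbb E\,g(w;z)=G_K$ and
$$\big(\mathbb E\|g\|^2\big)^{1/2}\le M(p):=(2L+3)(\lambda+2s\sqrt l)+\frac{15\kappa\sqrt L\,(L+1)(\lambda+2s)}{\sqrt p}.$$

*Proof.* Averaging over $U$ telescopes the sum to $V_K$. Averaging over $\zeta$ then gives $G_K$.

Let $J\le j\le j'$, with $\mu=\kappa\sqrt{2L(\nu+1)}$ as in Lemma 5. When $W_j$ is replaced by $W_{j'}$, each partial derivative of $\Phi$ changes by at most $\min\{1,\frac{81}8\mu^2\}\le4\mu$. Hence $\|H_j-H_{j'}\|\le10\lambda\mu$.

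By Lemma 3(c), $|A-\tilde A|\le s\eta\|P_Jw\|\le2s\eta W_j$. So $G_j-H_j$ equals $\Phi_a(A,\lambda W_j)\nabla A$ plus a vector of norm at most $3s\eta$. It therefore has norm at most $2s$, and it changes by at most $4s\mu+6s\eta\le10s\mu$ between $j$ and $j'$. With $\Lambda=\lambda+2sl\zeta$, we conclude that
$$\|V_j\|\le\Lambda,\qquad\|V_j-V_{j'}\|\le10\mu\Lambda .$$

Let $\nu_k$ count the heavy intervals with right end greater than $J_k$. Note that $J\le J_k\le J_{k-1}$. Using the first bound when $p_k=1$ and the second otherwise,
$$\|g\|\le\Lambda\Big(2L+3+15\kappa\sqrt L\sum_{k:\,p_k<1}\frac{\mathbf 1\{U\le p_k\}}{p_k}\sqrt{\nu_k+1}\Big). \tag{3}$$

List the heavy intervals by decreasing right end. For $k<L$, the event $\nu_k\ge m$ forces $U_I>2^{-k}$ for the first $m$ of them. Thus
$$\Pr[\nu_k\ge m]\le(1-2^{-k})^m, \tag{4}$$
and $\mathbb E(\nu_k+1)\le2^k$. Also $\nu_L+1\le2K\le2^L$.

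Given $\zeta$, each summand in (3) therefore has $L^2$ norm at most $(l^\zeta p)^{-1/2}$. The $L^2$ norms of $\Lambda$ and $\Lambda l^{-\zeta/2}$ are at most $\lambda+2s\sqrt l$ and $\lambda+2s$. Minkowski's inequality completes the proof. ∎

For $j<K$, define the *truncated oracle* $g^{(j)}$ by three changes to Algorithm 1:

- only intervals contained in $(0,j]$ may count as heavy;
- $J_{-1}=j$;
- in the vectors $G_{j'}$, the function $A$ is replaced by $\max_{i\le j+1}A_i$.

Then $g^{(j)}(w;z)$ depends on the frame only through $v_1,\dots,v_{j+\zeta}$.

A record *exposes* $I$ if $U\le p_{k+1}$ and $U_I\le2^{-k}$ for some $0\le k<L$. This event involves neither the frame nor the query.

**Lemma 7 (Leakage).** Let $j<K$. A record exposes some interval straddling $j$ with probability at most $q:=4L^2p$. If it exposes none and $w$ is $j$-typical, then $g(w;z)=g^{(j)}(w;z)$.

*Proof.* Since $\mathbb E\,l^\zeta\le2$, a given interval is exposed with probability at most $\sum_{k<L}2^{k+2}p\,2^{-k}=4Lp$. At most $L$ intervals straddle $j$.

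For the second claim, typicality gives $J\le j$, so $J$ and $\tilde A$ agree in the two oracles. By Lemma 4(b), replacing $A$ has no effect.

For $0\le k<L$, the vector $V_{J_k}$ is used only if $U\le p_{k+1}$. In that case every interval straddling $j$ has $U_I>2^{-k}$, and no interval within $(j,K]$ is heavy. So $J_k$ agrees in the two oracles.

Finally, $V_{J_{-1}}$ is used only if $U\le p_0$. Then every interval is exposed, so none straddles $j$, and $\tau$ divides $j$. The special case of Lemma 5 gives $V_K=V_j$. ∎

## 4 Utility Analysis

We now state the resulting limits on accuracy. The proofs are in the Appendix.

### 4.1 Main Results

**Theorem 8 (Minimax Error).** For all $n,t,l,d\ge1$, every $(n,t,l)$-algorithm has, on some instance, error
$$\tilde\Omega\left(\frac1{\sqrt N}+\min\Big\{\frac1{\sqrt{tl}},\ \frac{\sqrt d}{t^{3/2}},\ \frac{d^2}{t^3\sqrt N}\Big\}\right).$$
If $N\le\max\{d,\,d^3/t^3\}$, the minimax error is
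$$\tilde\Theta\left(\frac1{\sqrt N}+\min\Big\{\frac1{\sqrt{tl}},\ \frac{\sqrt d}{t^{3/2}}\Big\}\right). \tag{5}$$

**Theorem 9 (Bounded Gradients and Data Reuse).**

(a) Every $(n,t,1)$-algorithm has, on some bounded instance, error
$$\tilde\Omega\left(\min\Big\{\frac1{\sqrt t},\ \frac{\sqrt d}{t^{3/2}},\ \frac{d^3}{t^{9/2}N}\Big\}\right).$$
For $l=1$ and $N\le d^{3/4}$, the minimax error over bounded instances is again (5).

(b) Suppose an algorithm draws $N$ records once. It then queries at most $Q$ points in $t$ non-adaptive batches, and sees $g(w;z)$ for every record at every queried point. On some instance, its error is
$$\tilde\Omega\left(\min\Big\{\frac1{\sqrt t},\ \frac{\sqrt d}{t^{3/2}},\ \frac{d}{t^{3/2}\sqrt N}\Big\}\right),$$
where the hidden factor is a power of $\log(2dNQ)$.

**Theorem 10 (Privacy, Utility and Rounds).** For $0<\epsilon\le1$, every $\epsilon$-locally private algorithm has, on some instance, error
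$$\tilde\Omega\left(\min\Big\{\frac1{\sqrt t},\ \frac{\sqrt d}{t^{3/2}},\ \frac{(d^2/t^3)^{3/4}}{(N\epsilon^2)^{1/4}}\Big\}\right).$$

### 4.2 Discussion

*Local steps.* The rate (5) is attained by the better of two algorithms. One is SGD on a single node, which never communicates. The other uses each node's $l$ queries as a non-adaptive minibatch. In this range of $N$, combining local steps with communication cannot improve the worst-case rate by more than logarithmic factors.

*Linear speedup.* Suppose that $n$ exceeds a sufficiently large power of $\log(2dN)$. By Theorem 8, error $\tilde O(1/\sqrt N)$ requires
$$t=\tilde\Omega\big(\min\{(dN)^{1/3},\,d^{2/3}\}\big)$$
for every $l$. In particular, for $d^{-1/2}\le\alpha\le d^{-1/4}$, the depth $d^{1/3}\alpha^{-2/3}$ of Carmon et al. (2023) is optimal, up to logarithms, among algorithms with $\tilde O(\alpha^{-2})$ samples. Theorem 9(b) gives this conclusion for arbitrary batch sizes and polynomially many reuses of each sample.

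*Privacy.* Clipping gradients at norm $C$ causes bias at most $1/C$. With the unbiased randomizer of Duchi et al. (2018a), sequential SGD then has error $O(1/C+C\sqrt{d/(N\epsilon^2)})$. The best $C$ gives error of order $\alpha_0=(d/(N\epsilon^2))^{1/4}$. By Theorem 10, error $\tilde O(\alpha_0)$ requires
$$t=\tilde\Omega\big(\min\{\alpha_0^{-2},\ d^{1/3}\alpha_0^{-2/3},\ d^{5/9}\}\big).$$
The last term is the smallest once $N\epsilon^2\ge d^{7/3}$.

*Limits of the results.* The risk $F$ is convex, but we do not represent $g(\cdot;z)$ as the gradient of a convex loss for each record. The theorems therefore do not constrain methods that exploit such structure, for example through exact local proximal steps. The proofs use the noise of the oracle and give no improved bound for exact gradients. We do not prove that the third term in any of the bounds is tight.

## 5 Related Work

### 5.1 Distributed Learning with Local Steps

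Arjevani and Shamir (2015) prove multi-round lower bounds under a structural restriction on the iterates. Woodworth et al. (2018) prove the non-smooth lower bound $1/\sqrt{tl}$ when the dimension is sufficiently large. Woodworth et al. (2021) show, for smooth objectives, that the better of a single-machine method and a minibatch method is optimal. Theorem 8 gives a non-smooth counterpart with the dependence on the dimension. Our bit $\zeta$, which slows local progress, follows their work and that of Arjevani et al. (2023).

### 5.2 Parallel Convex Optimization

Nemirovski (1994) introduced the problem and the chain function. Balkanski and Singer (2018) and Diakonikolas and Guzmán (2019) give further lower bounds. Duchi et al. (2018b) study batched stochastic optimization, with round bounds that are doubly logarithmic in the sample size.

The closest work is that of Bubeck et al. (2019), from whom we take the idea of shielding the chain with a wall. They prove error $\Omega(1/\sqrt t)$ for $t\lesssim\sqrt{d/\log^3d}$. They conjecture that the depth $d^{1/3}\alpha^{-2/3}$ is optimal for exact gradients in a range beyond this. That bound is sometimes quoted as known (Abronin et al., 2026, Section 9.4), but their proof does not reach that range. Carmon et al. (2023) and Jambulapati et al. (2024) improve the query complexity and the computational depth of the upper bound.

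The small Gaussian width of monotone cones, reflected in Lemma 3(b), is well known (Amelunxen et al., 2014). To our knowledge, the wall built from these cones and the marked-interval oracle are new.

### 5.3 Differentially Private Distributed Learning

After Huang and Gong (2020), optimal private rates for convex Lipschitz losses were obtained by Lowy and Razaviyayn (2023) and Gao et al. (2024). Salgia et al. (2025) study the trade-off with the number of communicated bits. Smith et al. (2017) raise the question of how much interaction locally private learning needs, and Dagan and Feldman (2020) rule out efficient one-round protocols. Theorem 10 concerns polynomially many rounds, in the gradient-oracle model and under a second-moment assumption.

## 6 Conclusion

We have determined the minimax error of non-smooth stochastic convex learning with intermittent communication whenever the dimension is at least the sample size. For larger samples, a linear speedup requires about $d^{2/3}$ rounds or more, however many local steps are taken. The same construction gives bounds beyond $\sqrt d$ rounds for bounded gradients, reused data and local privacy. It remains to decide whether such bounds hold when every record's loss is convex.

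## 7 Appendix

### 7.1 Common Reductions

If $T_*<32$, then $d^2/t^3=\tilde O(1)$, and the lower bounds of Theorems 8 and 9 follow from Theorem 1(b). That theorem also supplies the term $1/\sqrt N$ in all cases. We therefore assume $T_*\ge32$, except at the end of Section 7.4.

In each proof we choose $p$ and show that $J(\hat w)<K$ with probability at least $1/2$. By Lemma 4(a), some fixed frame then gives error at least $1/8$. Dividing $F$ and $g$ by $M(p)$ produces an instance with error at least $1/(8M(p))$.

If $\tau=1$, no interval straddles any index, so the exposure probability in Lemma 7 is zero. In this case we always take $p=1$, which gives
$$M(1)=\tilde O\big(\sqrt{tl}+t^{3/2}/\sqrt d\big).$$
If $\tau>1$, then $T_*<K$, which implies $s^2\le2\sqrt L\,\lambda^2$. Also $T>T_*/2$. Hence
$$T=\tilde\Theta\Big(\frac{d^2}{t^3}\Big),\qquad M(p)=\tilde O\Big(\sqrt{tl}+\frac{t^{3/2}}{\sqrt d}+\frac{t^{3/2}}{d\sqrt p}\Big). \tag{6}$$

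### 7.2 Proof of Theorem 8

For $\tau>1$ take $p=\min\{1,T/(32L^2N)\}$, so that $q\le T/(8N)$.

*A simulated run.* Give each node a *frontier* $j$, initially zero. A query with record $z$ is processed as follows.

1. If $z$ exposes an interval straddling $j$, then $j$ jumps to the next multiple of $\tau$.
2. The query is answered by $g^{(j)}$.
3. The frontier increases by $\zeta$.

After each round, all frontiers are raised to their maximum. The simulation stops if a frontier reaches $K$.

The frontiers depend only on the records. Each query causes a jump, of length at most $\tau$, with conditional probability at most $q$. If $X_i$ counts the records with $\zeta=1$ at node $i$ in one round, then
$$\mathbb E\max_iX_i\le\ln\sum_i\mathbb E\,e^{X_i}\le\ln n+e-1\le L .$$
So the largest final frontier has expectation at most $tL+\tau Nq\le K/32+K/8$. The jump term is absent when $\tau=1$. By Markov's inequality, all frontiers stay below $K$ with probability at least $3/4$.

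*Comparison with the real run.* Fix records for which this happens, and fix the algorithm's randomness. Each simulated query is a function of $v_1,\dots,v_j$, where $j$ is its node's frontier when the query is made. The same holds for the output with the final frontier. By Lemma 3(a), all these points are typical for their frontiers, except with probability $2d(N+1)e^{-L}\le0.01$.

On that event, Lemma 7 shows by induction that the simulated and real answers coincide. Thus $J(\hat w)<K$ with probability at least $0.74$. By (6),
$$M(p)=\tilde O\big(\sqrt{tl}+t^{3/2}/\sqrt d+t^3\sqrt N/d^2\big),$$
which proves the lower bound.

*Tightness.* Theorem 1(a) on one node gives error $O(1/\sqrt{tl})$. Next, $F$ is $1$-Lipschitz, so $F+2\operatorname{dist}(\cdot,\mathcal W)$ is minimized in $\mathcal W$. Apply Theorem 1(c) to one third of this function and project the output onto $\mathcal W$. Splitting each batch into groups of $nl$ queries takes $\tilde O(d^{1/3}\alpha^{-2/3}+\alpha^{-2}/(nl))$ rounds. So $t$ rounds give error $\tilde O(\sqrt d/t^{3/2}+1/\sqrt N)$.

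If $N\le d^3/t^3$, the third term of the lower bound is at least the second. If $d^3/t^3<N\le d$, then $t^3>d^2$, so the second term is below $1/\sqrt N$. In both cases (5) follows. ∎

### 7.3 Proof of Theorem 9

(a) If $\tau=1$, then $g=G_K$ has norm at most $\lambda+s$, and Section 7.2 applies directly. Otherwise use the same $p$ as there, and put
$$M'=(\lambda+2s)(2L+3+52\kappa L/p).$$
By (4), we have $\nu_k+1\le2^kL$ for all $k$, except with probability $Le^{-L}$. On that event (3) gives $\|g\|\le M'$. In all cases $\|g\|\le(\lambda+2s)(2L+3)/p\le M'/p$.

Hence the vector $b(w)=\mathbb E[g\,\mathbf 1\{\|g\|>M'\}]$ satisfies
$$\|b(w)\|\le32L^3Ne^{-L}M'\le M'/(100N),$$
where we used $3200L^3\le d^2$. Add to each record an independent bit $\xi$ with mean $1/(100N)$, and set
$$g'=g\,\mathbf 1\{\|g\|\le M'\}+100N\xi\,b(w).$$
This oracle is unbiased, and $\|g'\|\le2M'$.

With probability at least $0.99$, all the bits $\xi$ vanish. The run then agrees with an algorithm that queries $g$ and truncates the answers itself. By Section 7.2, $J(\hat w)<K$ with probability at least $0.73$. Rescaling by
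$$2M'=\tilde O\big(\sqrt t+t^{3/2}/\sqrt d+t^{9/2}N/d^3\big)$$
proves the lower bound.

Now let $N\le d^{3/4}$. If $t^3\ge dN$, the second term is at most $1/\sqrt N$. Otherwise $Nt^3\le d^{5/2}$, and the third term is at least the second. Together with Theorem 1(b) and the upper bounds above, this gives (5).

(b) Use the construction with $l=1$ and $L=\lceil20\ln(2dNQ)\rceil$. For $\tau>1$ take $p=1/(32L^2N)$. Let $X$ be the set of indices straddled by an interval that some record exposes. By Lemma 7, $\mathbb E|X|\le KNq\le K/8$. If $\tau=1$, then $X$ is empty.

Keep a single frontier $j$. Before each batch, advance it until $j\notin X$. Answer the whole batch by $g^{(j)}$, and then add one to $j$. The frontier depends only on the records and ends at most at $t+|X|$. So it stays below $K$ with probability at least $3/4$.

The comparison in Section 7.2 now applies to the $Q+1$ points. By (6), $M(p)=\tilde O(\sqrt t+t^{3/2}/\sqrt d+t^{3/2}\sqrt N/d)$. ∎

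### 7.4 Proof of Theorem 10

For $\tau=1$, Section 7.2 already gives the minimum of the first two terms. Let $\tau>1$ and take
$$p=\min\big\{1,\ 1/(40L^2\epsilon\sqrt{n\tau})\big\},\qquad\text{so that}\quad 12\epsilon^2q^2n\tau\le0.12 .$$

*A simulated run.* Divide the simulation into epochs with bases $b=0,2\tau,4\tau,\dots$, all below $K$. An epoch has steps $k=0,\dots,\tau-1$. At step $k$, the algorithm proposes the queries of its next round.

- If some query has a heavy interval contained in $(b+k,b+2\tau]$, the epoch *aborts*. The queries pass unanswered to the next epoch.
- Otherwise they are answered by $g^{(b+\tau)}$, and the randomized messages are published.

The simulation ends when $t$ rounds are complete or the epochs run out. Everything up to the end of the epoch with base $b$ depends on the frame only through $v_1,\dots,v_{b+2\tau}$.

*Aborts are unlikely.* Condition on $v_1,\dots,v_b$ and on the history at the start of an epoch. The remaining directions are still uniformly distributed. Consider a second version of the epoch, with the same abort rule, in which step $k$ is answered by $g^{(b+k)}$. Its queries at step $k$ depend on the frame only through $v_1,\dots,v_{b+k}$. By Lemma 3(a), it aborts with probability at most $0.01$.

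Now fix the frame and a query $w$ that passes the test at step $k$. We claim that
$$g^{(b+k)}(w;z)=g^{(b+\tau)}(w;z)$$
unless $z$ exposes an interval straddling $b+k$. Neither side depends on the directions after $b+2\tau$. Since $d\ge2K$, we may choose those directions orthogonal to $w$. Then $w$ is $(b+k)$-typical, and Lemma 7 shows that both sides equal $g(w;z)$.

The two answer laws are therefore within total variation distance $q$. By Theorem 2 and the chain rule, the two versions of the epoch have KL divergence at most $0.12$ for every frame. Pinsker's inequality bounds their total variation distance by $1/4$. So each epoch aborts with conditional probability less than $1/2$.

*Counting epochs.* At most $\lceil t/\tau\rceil$ epochs end without aborting. The total number $m$ of epochs therefore satisfies $\mathbb E\,m\le2\lceil t/\tau\rceil$. Since $t\le K/32$ and $\tau\le K/32$,
$$\mathbb E[2\tau m]\le4(t+\tau)\le K/4 .$$
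With probability at least $3/4$, the simulation completes all rounds with $2\tau m<K$.

*Comparison with the real run.* Whether a query is answered in the epoch with base $b$ depends on the frame only through $v_1,\dots,v_{b+2\tau}$, and so does the query itself. By Lemma 3(a), except with total probability $0.01$, every answered query is $(b+2\tau)$-typical for its epoch and the output is $2\tau m$-typical.

An answered query has also passed the test, so it is $(b+\tau)$-typical. No interval straddles $b+\tau$, so Lemma 7 shows that its answer is the real one. Thus $J(\hat w)<K$ with probability at least $0.74$. Since $n\tau=\tilde O(N/T)$, equation (6) gives
$$M(p)=\tilde O\big(\sqrt t+t^{3/2}/\sqrt d+(t^3/d^2)^{3/4}(N\epsilon^2)^{1/4}\big).$$

*The case $T_*<32$.* Here $d^2/t^3=\tilde O(1)$, so it suffices to prove error $\Omega(\sqrt\beta)$ for $\beta=\min\{1,1/(10\epsilon\sqrt N)\}$. Fix a unit vector $u$. Consider the two instances $F_\pm(w)=\pm\sqrt\beta\,\langle u,w\rangle$, whose oracles return $\pm u/\sqrt\beta$ with probability $\beta$ and zero otherwise. By Theorem 2 and Pinsker's inequality, their transcripts are within total variation distance $1/4$. The two errors therefore sum to at least $\frac32\sqrt\beta$. ∎
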